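\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\bigskip\noindent\textsc{Proof of #1.}}

\begin{document}

\title{Principal points of elliptical distributions:\\
a short proof for the multivariate and the functional case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$ principal points of a random element are the $k$ points that approximate it best in mean square. For a centered elliptical distribution, they span the same subspace as a set of leading eigenfunctions of the covariance operator. Tarpey, Li and Flury \cite{TLF} proved this for random vectors, and Bali and Boente \cite{BB} for random elements of a separable Hilbert space. We give a short proof that covers both cases. Any $k$ points can be moved onto the leading eigenfunctions so that their inner products with the random element keep the same joint law, while their norms do not increase. The theorem is the case of equality. The proof uses neither self--consistency nor conditional distributions. The companion theorem on self--consistent points and the formula for $k=2$ are each obtained in one further paragraph.
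\end{abstract}

\noindent{\em Key words and phrases:} elliptical distributions, functional data, principal components, principal points, self--consistency.

\section{Introduction}

\subsection{Motivation}

A population of curves is often summarized either by a few directions of variation or by a few typical curves. The first summary leads to principal components. The second leads to the principal points of Flury \cite{Flury}, which are the population version of $k$--means. For elliptical distributions, the two are linked by a pair of results. Self--consistent points span a subspace generated by eigenfunctions of the covariance operator, and for principal points these eigenfunctions belong to the largest eigenvalues.

In $\R^d$, both results are due to Tarpey, Li and Flury \cite{TLF}. Gaussian processes were treated by Luschgy and Pag\`es \cite{LP} (see also \cite[Theorem 1.6]{CP}) and by Tarpey and Kinateder \cite{TK}. The version for elliptical elements of a separable Hilbert space forms the main theorems of Bali and Boente \cite[Theorems 3.2 and 3.3]{BB}, and it is the version proved here.

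The earlier proofs have two stages. In the first, principal points are shown to be self--consistent, and the linear regression of the random element on a projection is used to prove that their span is invariant under the covariance operator. In the second, the possible invariant subspaces are compared. For this, \cite{BB} reduces to finite dimension and quotes \cite{TLF}, while \cite{TLF} and \cite{LP} compare approximations in standardized coordinates.\footnote{The proofs in \cite{TLF} and \cite{LP} are described from memory. Nothing below depends on them.} More recently, Liberty, Padaki and Ingber \cite[Theorem 1]{LPI} used standardization, concavity and the Schur--Horn theorem to show that the eigenvectors are an optimal basis for product quantization of a Gaussian vector. Their statement concerns the optimal value and does not describe all the minimizers.

Our proof for principal points has a single stage. In the expansion
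\begin{equation}\label{expand}
\|V-y_j\|^2=\|V\|^2-2\ip{V}{y_j}+\|y_j\|^2 ,
\end{equation}
the point $y_j$ enters only through its \emph{score} $\ip{V}{y_j}$ and its norm. We make the points shorter without changing the joint law of the scores. Invariance of the span is then part of the conclusion, and no separate argument for it is needed. The only outside results used are the spectral theorem and the uniqueness of characteristic functions.

The ingredients are classical. Lemma \ref{scores} is the familiar projection property of elliptical laws. Inequality (\ref{interlace}) is Cauchy's interlacing inequality, a standard tool for optimality properties of principal components; see \cite{BST} for such properties in the elliptical functional case. Rescaling by ratios of standard deviations is close to the standardization in \cite{TLF,LP,LPI}, and sign symmetry was applied to self--consistent points by Tarpey \cite{Tarpey}. What we have not seen elsewhere is their combination into the direct comparison of Lemma \ref{shrink}.

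Section \ref{ellip} recalls elliptical families and states the one property of them that we need. Section \ref{self} contains the comparison, the two theorems and the case $k=2$. All proofs are in the Appendix.

\section{Elliptical families}\label{ellip}

\subsection{The finite--dimensional definition}

A random vector $X\in\R^d$ is elliptical with parameters $m\in\R^d$ and $\Sigma$, a positive semidefinite matrix, if the characteristic function of $X-m$ has the form $t\mapsto\psi(t^{\top}\Sigma t)$ for some function $\psi$; see Muirhead \cite{Muirhead}. The matrix $\Sigma$ may be singular, and $X$ need not have a density.

\subsection{Functional case}

Let $\cH\neq\{0\}$ be a real separable Hilbert space, of finite or infinite dimension. We use the definition of \cite{BB}.

\begin{definition}\label{defell}
A random element $V$ of $\cH$ is \emph{elliptical} if there are $\mu\in\cH$ and a compact, self--adjoint, positive semidefinite operator $S$ such that $AV$ is elliptical with parameters $A\mu$ and $ASA^*$ for every $d$ and every bounded linear map $A:\cH\to\R^d$.
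\end{definition}

Throughout, $V$ has finite second moment and $\Gamma$ is its covariance operator, so that $\ip{\Gamma u}{v}=\mathrm{Cov}(\ip{V}{u},\ip{V}{v})$. This operator is self--adjoint, positive semidefinite and compact. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, repeated according to multiplicity, with zeros listed only if $\Gamma$ has finite rank.

Orthonormal elements $\phi_1,\dots,\phi_q$ with $\Gamma\phi_i=\lambda_i\phi_i$ are called \emph{leading eigenfunctions}. When eigenvalues are tied, there are several choices. For every choice of $\phi_1,\dots,\phi_{i-1}$, the spectral theorem gives Rayleigh's principle: if $x$ is a unit vector orthogonal to $\phi_1,\dots,\phi_{i-1}$, then
\begin{equation}\label{rayleigh}
\ip{\Gamma x}{x}\le\lambda_i,\qquad\text{with equality only if }\Gamma x=\lambda_i x .
\end{equation}

Ellipticity will be used only through the next lemma.

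\begin{lemma}\label{scores}
Let $V$ be elliptical with $E(V)=0$. If $\ip{\Gamma u_j}{u_\ell}=\ip{\Gamma v_j}{v_\ell}$ for all $1\le j,\ell\le n$, then the vectors $(\ip{V}{u_j})_{j\le n}$ and $(\ip{V}{v_j})_{j\le n}$ have the same law.
\end{lemma}

\section{Self--consistent points and principal points}\label{self}

For $y=(y_1,\dots,y_k)\in\cH^k$, put
\[
R(y)=E\Big(\min_{1\le j\le k}\|V-y_j\|^2\Big).
\]
The \emph{domain of attraction} $\cD_j$ is the set of $x\in\cH$ whose nearest point among $y_1,\dots,y_k$ is $y_j$, with ties going to the lowest index. We write $p_j=P(V\in\cD_j)$.

\begin{definition}
The points $y_1,\dots,y_k$ are \emph{self--consistent} for $V$ if $p_j>0$ and $E(V\mid V\in\cD_j)=y_j$ for every $j$. They are \emph{principal points} of $V$ if $y$ minimizes $R$ over $\cH^k$.
\end{definition}

The following comparison holds for arbitrary points. Let $y_1,\dots,y_k$ span a subspace $\cW$ of dimension $q$. By diagonalizing the quadratic form $\ip{\Gamma x}{x}$ on $\cW$, choose an orthonormal basis $e_1,\dots,e_q$ of $\cW$ such that $\ip{\Gamma e_i}{e_\ell}=0$ for $i\ne\ell$ and the numbers $\nu_i=\ip{\Gamma e_i}{e_i}$ are nonincreasing. Write $y_j=\sum_{i=1}^q a_{ji}e_i$.

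\begin{lemma}\label{shrink}
Let $V$ be elliptical with $E(V)=0$, and let $\phi_1,\dots,\phi_q$ be leading eigenfunctions. There are $c_1,\dots,c_q\in[0,1]$ with $\nu_i=c_i^2\lambda_i$, and the points $z_j=\sum_{i=1}^q c_i\,a_{ji}\,\phi_i$ satisfy
\begin{equation}\label{gain}
R(z)\le R(y)-\sum_{j=1}^k p_j\sum_{i=1}^q(1-c_i^2)\,a_{ji}^2 .
\end{equation}
\end{lemma}

We can now state Theorems 3.2 and 3.3 of \cite{BB}. Their proofs below are independent of each other. They allow a singular $\Gamma$, tied eigenvalues, and positive probability on the boundaries of the domains.

\begin{theorem}\label{main1}
Let $V$ be elliptical with $E(V)=0$, and let $\cW$ be the span of $k$ self--consistent points. Then $\Gamma\cW=\cW$. Hence $\cW$ is spanned by eigenfunctions of $\Gamma$ with positive eigenvalues.
\end{theorem}

\begin{theorem}\label{main2}
Let $V$ be elliptical with $E(V)=0$, and suppose that $k$ principal points span a subspace $\cW$ of dimension $q$. Then $\cW$ is spanned by $q$ orthonormal eigenfunctions of $\Gamma$ with eigenvalues $\lambda_1,\dots,\lambda_q$.
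\end{theorem}

\subsection{Computing principal points and the case $k=2$}

Since Lemma \ref{shrink} does not require the points to be optimal, it also reduces the search for principal points to dimension $k-1$. The case $k=2$ of the next result is Theorem 3.5 of \cite{BB}, which extends a theorem of Flury \cite{Flury}. For the Gaussian version of the reduction, see \cite{LP}.

\begin{theorem}\label{reduction}
Let $V$ be elliptical with mean $\mu$. Let $k\ge2$ and $m=\min(k-1,\dim\cH)$, and let $\phi_1,\dots,\phi_m$ be leading eigenfunctions. If $b_1,\dots,b_k\in\R^m$ are principal points of $X=(\ip{V-\mu}{\phi_i})_{i\le m}$, then
\[
\mu+\sum_{i=1}^m b_{ji}\phi_i,\qquad 1\le j\le k,
\]
are principal points of $V$. In particular, if $\gamma_1,\gamma_2$ are two principal points of $\ip{V-\mu}{\phi_1}$, then $\mu+\gamma_1\phi_1$ and $\mu+\gamma_2\phi_1$ are two principal points of $V$.
\end{theorem}

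\appendix
\numberwithin{equation}{section}
\section{Appendix}

\noindent\textsc{Proof of Lemma \ref{scores}.}
Given $u,v\in\cH$, apply Definition \ref{defell} to $Ax=(\ip{x}{u},\ip{x}{v})^\top$. The characteristic functions of $\ip{V-\mu}{u}$ and $\ip{V-\mu}{v}$ are $\psi(t^2\ip{Su}{u})$ and $\psi(t^2\ip{Sv}{v})$, with the same $\psi$. They are even, so $\mu=E(V)=0$. After exchanging $u$ and $v$ if necessary, we have $\ip{Su}{u}=c^2\ip{Sv}{v}$ for some $c\ge0$, and then $\ip{V}{u}$ has the law of $c\ip{V}{v}$. If the two scores have the same variance, either $c=1$ or both vanish almost surely. Thus scores with equal variances have equal laws.

By hypothesis, this applies to $u=\sum_j t_ju_j$ and $v=\sum_j t_jv_j$ for every $t\in\R^n$. So the two vectors have the same characteristic function. \qed

\proofof{Lemma \ref{shrink}}
The span of $e_1,\dots,e_i$ has dimension $i$, so it contains a unit vector $x$ orthogonal to $\phi_1,\dots,\phi_{i-1}$. By the ordering of the $\nu_i$ and (\ref{rayleigh}),
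\begin{equation}\label{interlace}
0\le\nu_i\le\ip{\Gamma x}{x}\le\lambda_i .
\end{equation}
Hence $\nu_i=c_i^2\lambda_i$ for some $c_i\in[0,1]$. It follows that
\[
\ip{\Gamma z_j}{z_\ell}=\sum_{i=1}^q\nu_i\,a_{ji}a_{\ell i}=\ip{\Gamma y_j}{y_\ell},
\qquad
\delta_j:=\|y_j\|^2-\|z_j\|^2=\sum_{i=1}^q(1-c_i^2)\,a_{ji}^2 .
\]
By Lemma \ref{scores}, the scores of the $z_j$ have the same joint law as those of the $y_j$. Therefore, by (\ref{expand}),
\begin{align*}
R(z)&=E\|V\|^2+E\min_j\big(\|z_j\|^2-2\ip{V}{z_j}\big)\\
&=E\|V\|^2+E\min_j\big(\|z_j\|^2-2\ip{V}{y_j}\big)
=E\min_j\big(\|V-y_j\|^2-\delta_j\big).
\end{align*}
On the event $\{V\in\cD_j\}$, bound the last minimum by its $j$th term. This gives $R(z)\le R(y)-\sum_jp_j\delta_j$, which is (\ref{gain}). \qed

\proofof{Theorem \ref{main1}}
Let $y_1,\dots,y_k$ be the points, and let $h\perp\Gamma\cW$. Since $\ip{\Gamma h}{y_\ell}=0$ for all $\ell$, Lemma \ref{scores} applies to the tuples $(h,y_1,\dots,y_k)$ and $(-h,y_1,\dots,y_k)$. By (\ref{expand}), the event $\{V\in\cD_j\}$ is determined by the scores of $y_1,\dots,y_k$. Consequently,
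\[
p_j\ip{y_j}{h}=E\big(\ip{V}{h}\,\mathbf 1_{\{V\in\cD_j\}}\big)
=E\big(\ip{V}{-h}\,\mathbf 1_{\{V\in\cD_j\}}\big)=-p_j\ip{y_j}{h},
\]
and so $h\perp\cW$. Taking orthogonal complements gives $\cW\subset\Gamma\cW$. As $\dim\Gamma\cW\le\dim\cW<\infty$, the two spaces are equal. Thus $\Gamma$ restricts to an invertible, self--adjoint, positive semidefinite operator on $\cW$, and diagonalizing it finishes the proof. \qed

\proofof{Theorem \ref{main2}}
Let $y_1,\dots,y_k$ be the points, and suppose first that every $p_j$ is positive. Since $y$ minimizes $R$, inequality (\ref{gain}) forces $(1-c_i^2)a_{ji}^2=0$ for all $i$ and $j$. The $y_j$ span $\cW$, so for each $i$ some $a_{ji}$ is nonzero. Hence $c_i=1$, that is, $\ip{\Gamma e_i}{e_i}=\lambda_i$. The equality case of (\ref{rayleigh}), applied to $e_1,e_2,\dots,e_q$ in turn, gives $\Gamma e_i=\lambda_ie_i$, as required.

There remains the degenerate case in which some $p_\ell$ is zero. Put $\rho=\min_j\|V-y_j\|$. Replacing $y_\ell$ by any $x\in\cH$ changes $R$ from $E(\rho^2)$ to $E\min(\rho^2,\|V-x\|^2)$, so optimality gives $\rho\le\|V-x\|$ almost surely. Letting $x$ run through a countable dense set, we get $\rho=0$ almost surely. Then $V\in\cW$ almost surely, so $\Gamma$ maps $\cW$ into itself and vanishes on $\cW^\perp$. Diagonalizing $\Gamma$ on $\cW$ therefore yields $q$ leading eigenfunctions. \qed

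\proofof{Theorem \ref{reduction}}
By translation, we may assume that $\mu=0$. Take any $y\in\cH^k$ and let $\cM$ be the span of the differences $y_j-y_1$, so that $\dim\cM\le m$. Write $y_j=y_j'+w$, where $y_j'\in\cM$ and $w\perp\cM$ does not depend on $j$. Since $E\ip{V}{w}=0$, we have $R(y)=R(y')+\|w\|^2$. (This step is the argument of \cite{Flury} and \cite[Theorem 3.4]{BB}.) Lemma \ref{shrink}, applied to $y'$, now gives points $z_j=\sum_{i\le m}\beta_{ji}\phi_i$ with $R(z)\le R(y)$. For any points of this form,
\[
R(z)=E\min_j\|X-\beta_j\|^2+E\Big\|V-\sum_{i\le m}\ip{V}{\phi_i}\phi_i\Big\|^2 ,
\]
and the right--hand side is smallest when $\beta_j=b_j$ for all $j$. \qed

\end{document}
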